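# Fréchet inequalities for sums from logarithmically many observations per risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Fréchet bound is the largest expected loss of a sum $S_d=\sum_{i=1}^d X_i$ that is compatible with given marginal distributions. In applications the marginals are known only through data, and one would expect their $d$ estimation errors to add up. We show that they do not. Suppose that each risk factor is observed $n$ times and that all observations are independent. The Fréchet bound of the empirical marginals is then within $\varepsilon$ of the true bound, with probability at least $1-\eta$, once $n$ is of order $\varepsilon^{-2}\log^4(1/\varepsilon)\log(d/(\varepsilon\eta))$. This holds for arbitrary marginals and simultaneously for all nondecreasing loss functions with values in $[0,1]$, including all tail probabilities. No estimator can succeed with fewer than order $\varepsilon^{-2}\log d$ observations. The logarithmic dependence on $d$ fails if the risks are observed jointly, and it fails for general monotone aggregation in place of the sum. We also obtain distribution-free confidence bounds for the worst-case Value-at-Risk. The proof shows that the $d$ optimal dual functions are close to shifts of a few common functions.

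## 1 Introduction

Consider $d$ risk factors $X_i$ with marginal distributions $P=(P_1,\dots,P_d)$ and unknown dependence. The worst-case expected loss of their sum is the Fréchet bound

$$F(\ell,P):=\sup\Big\{\mathbb E\,\ell\big(\textstyle\sum_{i=1}^d X_i\big)\ \Big|\ X_i\sim P_i\ \ \forall i\in[d]\Big\}.\tag{P}$$

Throughout, $\ell$ belongs to the class $\mathcal L$ of nondecreasing functions from $\mathbb R$ to $[0,1]$. The main example is $\ell=\mathbb 1_{\ge\beta}$. It gives the worst-case tail probability and, by inversion, the worst-case Value-at-Risk (VaR).

Van Parys, Goulart and Embrechts (2016) motivate problem (P) statistically. A dependence structure is hard to learn in high dimension, whereas a marginal is easy to learn. They also point out that exact marginals are never available, and therefore replace them by two moments or by equal-width histograms. They solve the resulting problems exactly, but do not quantify the data needed.

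Their motivation leaves a question open. Each marginal may be easy to learn, yet (P) depends on all $d$ of them, and the adversary can exploit every estimation error. The bound can also depend on very remote quantiles. For identical marginals with a decreasing density, the formula for the worst-case VaR at risk level $\alpha$ involves marginal quantiles beyond level $1-\alpha/d$ (Wang et al., 2013). A sample of size $n\ll d$ does not reach those quantiles. It is thus unclear whether Fréchet bounds of large portfolios can be learned from short samples at all.

We show that they can, without moment, density or homogeneity assumptions on the marginals. For fixed accuracy and confidence, the required sample size per risk is of order $\log d$.

### 1.1 Background

Exact solutions of (P) are known for conjunctions and disjunctions of events (Fréchet, 1935), for tail probabilities of two risks (Makarov, 1982), and for the VaR under monotone densities (Wang et al., 2013; Blanchet et al., 2020). Numerical methods include the rearrangement heuristic of Puccetti and Rüschendorf (2012) and the oracle framework of Altschuler and Boix-Adserà (2023). These works take the marginals as given.

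The statistical work closest to ours keeps $d$ fixed. Fan and Park (2010) develop inference for the bivariate bounds. Embrechts et al. (2015) study the robustness of risk measures to perturbed marginals. Mainik (2015) proves convergence for empirical marginals joined by a given copula. For general $d$ there is the following elementary estimate.

**Fact 1.** *If the distribution functions of $P_i$ and $P_i'$ differ by at most $\kappa$ for every $i$, then $|F(\ell,P)-F(\ell,P')|\le d\kappa$ for all $\ell\in\mathcal L$.*

Indeed, write $X_i=q_i(U_i)$ with $q_i$ the quantile function and $U_i$ uniform. Then $X_i'=q_i'(U_i+\kappa \bmod 1)$ has law $P_i'$, and $X_i'\ge X_i$ except with probability $\kappa$. Together with the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), Fact 1 gives a sufficient sample size of order $\varepsilon^{-2}d^2\log d$. We know of no earlier distribution-free guarantee that is sublinear in $d$.

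Our proof uses several classical ideas. The exchange of coordinates in Section 3 is a form of cyclical monotonicity (Villani, 2008). Section 4 uses the Shapley–Folkman argument (Starr, 1969). Treating large and small items separately is standard in bin packing (Karmarkar and Karp, 1982). A related logarithmic sampling threshold was found by Karger (1998) for packings of matroid bases.

### 1.2 Outline and contributions

Suppose that $n$ observations are drawn from each $P_i$ and that all $nd$ observations are independent. Let $\hat P=(\hat P_1,\dots,\hat P_d)$ be the empirical marginals. Our main result is the following.

**Theorem 1** (Sample complexity). *There is an absolute constant $C$ with the following property. Let $P_1,\dots,P_d$ be arbitrary distributions on $\mathbb R$, let $\varepsilon,\eta\in(0,1/2]$, and let*

$$n\ \ge\ \frac{C}{\varepsilon^2}\,\log^4\!\Big(\frac1\varepsilon\Big)\,\log\Big(\frac{d}{\varepsilon\eta}\Big).$$

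*Then, with probability at least $1-\eta$,*

$$\Big|\sqrt{F(\ell,\hat P)}-\sqrt{F(\ell,P)}\Big|\le\varepsilon\qquad\forall \ell\in\mathcal L.\tag{1}$$

In particular, the additive error is at most $2\varepsilon$. The square roots make the estimate stronger for rare events, where the error is at most $2\varepsilon\sqrt{F(\ell,P)}+\varepsilon^2$. Best-case bounds are covered by applying the theorem to the risks $-X_i$ and the losses $s\mapsto1-\ell(-s)$.

Two further results accompany Theorem 1.

(i) Theorem 2 is a deterministic stability estimate for (P) that contains no factor depending on $d$. It is the core of the paper.

(ii) Theorem 3 shows that every estimator needs order $\varepsilon^{-2}\log d$ observations. Theorem 1 is therefore optimal in $d$, and optimal in $(d,\varepsilon)$ up to powers of $\log(1/\varepsilon)$. Theorem 3 also shows that joint observations require $n$ of order at least $d$, and that a nonadditive monotone aggregate can require $n$ of order at least $\sqrt d$.

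Section 2 states the stability estimate and introduces the dual problem. Sections 3 and 4 analyze large and small values of the dual functions, and Section 5 completes the proofs. Section 6 treats the VaR, computation and lower bounds.

### Notation

We identify a tuple of marginals $P$ with a measure of total mass $d$ on $[d]\times\mathbb R$. For a set $A\subseteq[d]\times\mathbb R$ with sections $A_i$, and a tuple of functions $f=(f_i)$, we write $P(A)=\sum_iP_i(A_i)$ and $P(f)=\sum_i\int f_i\,\mathrm dP_i$. Intervals may be empty or unbounded. We write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. The letter $C$ denotes absolute constants whose value may change.

## 2 Fréchet problems with sampled marginals

### 2.1 Close marginals

Fix an integer $M\ge4$ and put $\tau=2^{-M}$. Fix also reference points $t_i^m\in\mathbb R$ for $i\in[d]$ and $m\in[M]$. A tuple $P$ is *calibrated* if

$$P_i(t_i^m,\infty)\le2^{1-m}\quad\text{and}\quad P_i[t_i^m,\infty)\ge2^{-1-m}\qquad\forall i,m.\tag{2}$$

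**Definition 1** (Simple sets). *A subset of $[d]\times\mathbb R$ is* pooled *if it has one of the forms*

$$\bigcup_{m=1}^M\{(i,x)\mid x-t_i^m\ge e_m\}\qquad\text{or}\qquad\Big\{(i,x)\ \Big|\ \sum_{m=1}^Mc_m(x-t_i^m)_+>u\Big\},$$

*where $e_m\in(-\infty,\infty]$ and $c_m,u\ge0$. For an integer $k\ge1$, a set is* $k$-simple *if its sections are intervals and it agrees with a pooled set in all but at most $k$ sections.*

Every pooled set is 1-simple. Since the empty set is pooled, an interval in a single section is also 1-simple.

**Definition 2** (Close marginals). *Two tuples $P$ and $Q$ are* close *if both are calibrated and $|\sqrt{P(A)}-\sqrt{Q(A)}|\le\sqrt{k\tau}$ for every $k$ and every $k$-simple set $A$.*

**Theorem 2** (Stability). *If $P$ and $Q$ are finitely supported and close, then*

$$\big|\sqrt{F(\ell,P)}-\sqrt{F(\ell,Q)}\big|\le CM^{3/2}\sqrt\tau\qquad\forall\ell\in\mathcal L.$$

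The dimension enters Theorem 1 only through the next lemma, which counts simple sets.

**Lemma 1** (Sampling). *Let $P$ be arbitrary and fix any reference points. If $n\ge C\tau^{-1}(M\log(d/\tau)+\log(1/\eta))$, then with probability at least $1-\eta$,*

$$\big|\sqrt{\hat P(A)}-\sqrt{P(A)}\big|\le\tfrac14\sqrt{k\tau}\qquad\text{for every $k$ and every $k$-simple set $A$}.$$

*Proof.* For a fixed set $B$, the variable $n\hat P(B)$ is a sum of independent indicators. The Chernoff bound and the inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ give

$$\Pr\Big(\big|\sqrt{\hat P(B)}-\sqrt{P(B)}\big|>s\Big)\le2e^{-ns^2}.\tag{3}$$

Put $N=128d/\tau$. Using quantiles, choose sets $\Gamma_i$ of at most $N$ points such that each component of $\mathbb R\setminus\Gamma_i$ has $P_i$-mass at most $1/N$. Call these points and components *cells*.

We bracket a $k$-simple set $A$ by sets $A^-\subseteq A\subseteq A^+$.

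- In each of the at most $k$ exceptional sections, take the union of the cells contained in $A_i$ and the union of the cells meeting $A_i$.
- Every other section is closed upwards. Take $A_i^-=[\min(\Gamma_i\cap A_i),\infty)$ and $A_i^+=(\max(\Gamma_i\setminus A_i),\infty)$, with $\min\emptyset=\infty$ and $\max\emptyset=-\infty$.

Then $P(A^+\setminus A^-)\le2d/N=\tau/64$.

Outside the exceptional sections, the brackets are determined by the trace of a pooled set on at most $dN$ points. Sets of the first form have at most $(dN+1)^M$ traces. Sets of the second form are preimages of half-spaces of $\mathbb R^M$ under a fixed map. They have at most $(dN+1)^{M+1}$ traces by the lemma of Sauer (1972). Each exceptional section is specified by an index and a run of consecutive cells. Hence $k$-simple sets give rise to at most $\exp(CkM\log(d/\tau))$ sets $A^\pm$.

Apply (3) to all these sets with $s=\sqrt{k\tau}/8$, and sum over $k\ge1$. The total failure probability is at most $\eta$. Passing from $A^\pm$ to $A$ adds at most $\sqrt\tau/8$ to the error. ∎

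### 2.2 Fréchet duality

We need only finite-dimensional duality, in a normalized form.

**Lemma 2** (Prices). *Let $\mu$ be finitely supported and $\ell\in\mathcal L$. There are $\lambda_0\ge0$ and nondecreasing functions $\lambda_i:\mathbb R\to[0,1]$, each vanishing at the lowest atom of $\mu_i$, such that*

$$\lambda_0+\sum_i\lambda_i(x_i)\ge\ell\Big(\sum_ix_i\Big)\quad\forall x\in\mathbb R^d,\qquad\lambda_0+\mu(\lambda)=F(\ell,\mu).\tag{4}$$

*If $\pi$ is an optimal joint distribution, then every $y\in\operatorname{supp}\pi$ satisfies $\sum_i\lambda_i(y_i)\le1$, and*

$$\sum_i\lambda_i(y_i)\le\sum_i\lambda_i(x_i)\qquad\text{whenever }\sum_ix_i\ge\sum_iy_i.\tag{5}$$

*Proof.* Linear programming duality gives functions $f_i$ on the atoms of $\mu_i$ with $\sum_if_i(x_i)\ge\ell(\sum_ix_i)$ and $\mu(f)=F(\ell,\mu)$. Put $\lambda_0=\sum_i\min f_i$, which is nonnegative, and

$$\lambda_i(x)=1\wedge\min\{f_i(z)-\min f_i\mid z\ge x\text{ is an atom of }\mu_i\}.$$

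The inequality in (4) holds because $\ell$ is nondecreasing and at most one. The objective has not increased, so weak duality gives the equality in (4). By complementary slackness, the inequality is tight on $\operatorname{supp}\pi$. The remaining claims follow. ∎

We call $\lambda_i(x)$ a *price* and the points of $\operatorname{supp}\pi$ *scenarios*. Property (5) says that a scenario is the cheapest way to reach its own sum.

Sections 3 and 4 share the following setting. The tuple $\mu$ is finitely supported and calibrated. We fix $\ell$, $\lambda$ and $\pi$ as in Lemma 2 and write $F=F(\ell,\mu)$, so that $\mu(\lambda)\le F\le1$. For $w\ge0$, let $R_i(w)$ be the largest atom of $\mu_i$ with price at most $w$.

A second tuple of marginals $\nu$ satisfies $\nu\le2\mu$. For some $\gamma\in(0,1]$, the difference $\xi=\nu-\mu$ satisfies

$$|\xi(A)|\le\gamma\sqrt{k\,\mu(A)}\qquad\text{for every $k$ and every $k$-simple set $A$}.\tag{6}$$

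Note that $|\xi|\le\mu$ as measures. With $A^u=\{(i,x)\mid\lambda_i(x)>u\}$, weak duality gives

$$F(\ell,\nu)-F\ \le\ \xi(\lambda)\ =\ \int_{\tau^2}^1\xi(A^u)\,\mathrm du\ +\ \xi(\lambda\wedge\tau^2).\tag{7}$$

We bound the two terms in turn. In both cases, (5) forces the prices to resemble a pooled function.

## 3 Fréchet duals at high prices

The idea is that an excess of size $e$ over a reference point can be moved from one risk factor to another. It must therefore cost about the same in both. The move overwrites the previous value of the receiving factor, and we repair this loss with a third factor.

Let $W=\{1,2^{-1},\dots,\tau^3\}$. For $m\in[M]$ and $w\in W$, choose an index $k_m(w)$ maximizing $R_k(w)-t_k^m$ over $k$. Put $K_m=\{k_m(w)\mid w\in W\}$ and $K=\bigcup_mK_m$. Then $|K_m|\le4M$ and $|K|\le4M^2$.

Call a scenario $y$ *$m$-good* if $y_k\le t_k^m$ for all $k\in K_m$. By (2),

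$$\pi(y\text{ is not $m$-good})\le8M2^{-m}.\tag{8}$$

Put $a_i^m=\lambda_i(t_i^m)$. If $m$ is the least index with $a_i^m>v$, then $\mu_i(\lambda_i>v)\ge2^{-1-m}$. Hence $\sum_m2^{-m}\mathbb 1\{a_i^m>v\}\le4\mu_i(\lambda_i>v)$. Integrating over $v$ and summing over $i$ gives

$$\sum_{i,m}2^{-m}a_i^m\le4F.\tag{9}$$

**Lemma 3** (Exchange). *Let $y$ be $m$-good, let $i,j\notin K$, and put $e=y_i-t_i^m$. Then*

$$\lambda_j(t_j^m+e)\ \ge\ \lambda_i(y_i)-a_i^m-\lambda_j(y_j)-\tau^3.$$

*Proof.* The case $i=j$ is trivial. Otherwise, let $w$ be the least element of $W$ with $w\ge\lambda_j(y_j)$, so that $w\le2\lambda_j(y_j)+\tau^3$. Put $k=k_m(w)$, which differs from $i$ and $j$.

Replace $(y_i,y_j,y_k)$ by $(t_i^m,\ t_j^m+e,\ R_k(w))$. The sum changes by

$$(t_j^m-y_j)+(R_k(w)-y_k)\ \ge\ (t_j^m-R_j(w))+(R_k(w)-t_k^m)\ \ge\ 0.$$

Thus (5) gives $\lambda_i(y_i)+\lambda_j(y_j)\le a_i^m+\lambda_j(t_j^m+e)+w$, and the claim follows. ∎

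The error terms $\lambda_j(y_j)$ sum to at most one over all $j$. This is what removes the dimension from the next estimate.

**Proposition 1.** *In the setting of Section 2.2,*

$$\int_{\tau^2}^1\xi(A^u)\,\mathrm du\le C\gamma M^{3/2}\sqrt F+CM\tau.$$

*Proof.* An atom $(i,x)$ with $i\notin K$ has *type* $m$ if $m$ is the least index such that $x=y_i$ for some $m$-good scenario $y$. It has type $\infty$ if there is no such index. Let $E_m$ be the set of atoms of type $m$. Each scenario has total price at most one, so (8) gives

$$\mu(\lambda\mathbb 1_{E_m})\le16M2^{-m}\quad(m\in[M]),\qquad\mu(\lambda\mathbb 1_{E_\infty})\le8M\tau.\tag{10}$$

*Approximating the level sets.* Fix $u\in[\tau^2,1]$. For $m\in[M]$, put

$$e_m(u)=\min\{x-t_i^m\mid(i,x)\in E_m,\ \lambda_i(x)>u+a_i^m+\tau^3\}.\tag{11}$$

Choose an $m$-good scenario $y$ containing a minimizing atom, and set $\rho_j^m(u)=\lambda_j(y_j)$. If the set in (11) is empty, take $e_m(u)=\infty$ and $\rho_j^m(u)=0$. These choices can be made piecewise constant in $u$.

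Put $\rho_j(u)=\max_m\rho_j^m(u)$, so that $\sum_j\rho_j(u)\le M$. Let $B^u$ be the pooled set of the first form with parameters $e_m(u)$. Lemma 3 and the monotonicity of the prices give

$$\lambda_j(x)>u-\rho_j(u)\qquad\text{for }(j,x)\in B^u,\ j\notin K.\tag{12}$$

Let $J(u)=K\cup\{j\mid\rho_j(u)>u/2\}$, which has at most $4M^2+2M/u$ elements. Let $G^u$ agree with $A^u$ in the sections $J(u)$ and with $B^u$ in all others. Then $G^u$ is $|J(u)|$-simple, and $G^u\subseteq A^{u/2}$ by (12). We decompose

$$\xi(A^u)=\xi(G^u)-\xi(G^u\setminus A^u)+\xi(A^u\setminus G^u).$$

The sections of both set differences are intervals, and they are empty for indices in $J(u)$. Unmarked integrals below run over $[\tau^2,1]$. We use $\int\mathrm du/u\le2M$.

*First term.* By (6) and Cauchy–Schwarz,

$$\int|\xi(G^u)|\,\mathrm du\le\gamma\Big(\int|J(u)|\,\mathrm du\Big)^{1/2}\Big(\int\mu(A^{u/2})\,\mathrm du\Big)^{1/2}\le4\gamma M\sqrt F.$$

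*Second term.* Let $I_j^u$ be the $j$th section of $G^u\setminus A^u$. Its points satisfy

$$0\le u-\lambda_j(x)<\rho_j(u)\le u/2.\tag{13}$$

For the pairs $(j,u)$ with $\rho_j(u)\le\tau^3$, use $|\xi|\le\mu$. Each atom occurs for a set of $u$ of length at most $\tau^3$. Only atoms with price above $\tau^2/2$ occur, and these have total mass at most $2/\tau^2$. These pairs therefore contribute at most $2\tau$.

By (6), the remaining pairs contribute at most

$$\gamma\Big(\int\sum_j\frac{\rho_j(u)}u\,\mathrm du\Big)^{1/2}\Big(\int\sum_{j:\,\rho_j(u)>\tau^3}\frac{u\,\mu_j(I_j^u)}{\rho_j(u)}\,\mathrm du\Big)^{1/2}.$$

The first integral is at most $2M^2$. By (13), an atom of price $p$ contributes to the second integral at most its mass times

$$\int_p^{2p}\frac{u\,\mathrm du}{\max(u-p,\tau^3)}\le2p\,(1+\log\tau^{-3})\le8Mp.$$

The remaining pairs thus contribute at most $4\gamma M^{3/2}\sqrt F$.

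*Third term.* Let $H_i^u$ be the $i$th section of $A^u\setminus G^u$, and let $h_{i,m}(u)$ be the $\mu_i$-mass of its atoms of type $m$. For finite $m$, such an atom has $x-t_i^m<e_m(u)$. By (11) it satisfies

$$u<\lambda_i(x)\le u+a_i^m+\tau^3.\tag{14}$$

The function $\omega(s)=s\wedge\gamma\sqrt s$ is subadditive, and $|\xi_i(H_i^u)|\le\omega(\mu_i(H_i^u))$. Hence

$$|\xi_i(H_i^u)|\le h_{i,\infty}(u)+\sum_{m=1}^M\omega(h_{i,m}(u)).$$

After summation and integration, type $\infty$ contributes at most $8M\tau$ by (10). The pairs $(i,m)$ with $a_i^m\le\tau^3$ contribute at most $2\tau^3\cdot\tau^{-2}=2\tau$, by (14) and $\omega(s)\le s$.

The remaining pairs contribute at most

$$\gamma\Big(\sum_{i,m}\int\frac{2^{-m}a_i^m}u\,\mathrm du\Big)^{1/2}\Big(\sum_{i,m:\,a_i^m>\tau^3}\int\frac{2^m\,u\,h_{i,m}(u)}{a_i^m}\,\mathrm du\Big)^{1/2}.$$

The first sum is at most $8MF$ by (9). In the second sum, (14) shows that each atom occurs for a set of $u$ of length at most $2a_i^m$, on which $u<\lambda_i(x)$. That sum is therefore at most $\sum_m2^{m+1}\mu(\lambda\mathbb 1_{E_m})\le32M^2$, by (10). The remaining pairs contribute at most $16\gamma M^{3/2}\sqrt F$. ∎

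## 4 Fréchet duals at low prices

Continuing the previous argument down to prices of order $1/d$ would cost further powers of $\log d$. We avoid this by showing that low prices are nearly convex, with slopes that depend mainly on the quantile level.

Put $R_i=R_i(\tau)$ and call an atom $(i,x)$ *small* if $x\le R_i$, that is, if its price is at most $\tau$. The other atoms have total mass at most $1/\tau$.

For $b>0$, let $r_i(b)$ be the largest minimizer of $\lambda_i(x)-bx$ over the small atoms of $\mu_i$. This is a nondecreasing step function. It has price zero for small $b$ and equals $R_i$ for large $b$. The minimum value at slope $\sigma\ge0$ is $-\int_0^\sigma r_i(b)\,\mathrm db$. So for every small atom,

$$D_i(x,\sigma):=\lambda_i(x)-\int_0^\sigma(x-r_i(b))\,\mathrm db\ \ge\ 0.$$

Taking for $\sigma$ the point at which $r_i$ reaches $x$ gives

$$\int_0^\infty(x-r_i(b))_+\,\mathrm db\le\lambda_i(x).\tag{15}$$

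Thus $D_i=U_i+V_i$ with two nonnegative terms,

$$U_i(x,\sigma)=\lambda_i(x)-\int_0^\sigma(x-r_i(b))_+\,\mathrm db\ \ge\int_\sigma^\infty(x-r_i(b))_+\,\mathrm db,\qquad V_i(x,\sigma)=\int_0^\sigma(r_i(b)-x)_+\,\mathrm db.$$

For a scenario $y$, let $S(y)=\{i\mid y_i\le R_i\}$.

**Lemma 4** (Common slope). *Every scenario $y$ has a slope $\sigma_y\in[0,\infty)$ with $\sum_{i\in S(y)}D_i(y_i,\sigma_y)\le\tau$.*

*Proof.* All sums run over $S(y)$. Put $s=\sum y_i$ and $\sigma=\inf\{b>0\mid\sum r_i(b)\ge s\}$.

If $\sigma=0$, the sum $s$ can be reached at price zero. Then (5) gives $\sum D_i(y_i,0)=\sum\lambda_i(y_i)=0$.

If $\sigma>0$, both $r_i(\sigma-)$ and $r_i(\sigma+)$ are minimizers at slope $\sigma$, and $\sum r_i(\sigma-)<s\le\sum r_i(\sigma+)$. Switch from the first to the second, one coordinate at a time. This yields vectors of minimizers $z$ and $z'$ that differ in one coordinate and satisfy $\sum z_i<s\le\sum z_i'$. By (5),

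$$\sum\lambda_i(y_i)\le\sum\lambda_i(z_i')\le\sum\lambda_i(z_i)+\tau.$$

Hence $\sum D_i(y_i,\sigma)=\sum\lambda_i(y_i)-\sum\lambda_i(z_i)-\sigma(s-\sum z_i)\le\tau$. ∎

**Proposition 2.** *In the setting of Section 2.2,*

$$\xi(\lambda\wedge\tau^2)\le C\gamma M\sqrt F+C\tau.$$

*Proof.* Put $p(b)=\pi(\sigma_y>b)$ and $b^*=\min\{b\ge0\mid p(b)<4\tau\}$. For $0\le b<b^*$, let $m(b)\in[M]$ be the least $m$ with $2^{-m}\le p(b)/4$, and put $t_i(b)=t_i^{m(b)}$. Then

$$p(b)<8\cdot2^{-m(b)}\qquad\text{and}\qquad\mu_i(t_i(b),\infty)\le p(b)/2.\tag{16}$$

*Approximating the prices.* Define

$$h_i(x)=\int_0^{b^*}(x-r_i(b))_+\,\mathrm db,\qquad\tilde h_i(x)=\int_0^{b^*}\big(x-r_i(b)\wedge t_i(b)\big)_+\,\mathrm db.$$

On small atoms, $0\le h\le\lambda$ by (15). If $\sigma_y\le b^*$, then

$$\sum_{i\in S(y)}(\lambda_i-h_i)(y_i)\le\sum_{i\in S(y)}U_i(y_i,\sigma_y)\le\tau.$$

The other scenarios have probability below $4\tau$ and total price at most one. So the $\mu$-integral of $\lambda-h$ over the small atoms is at most $5\tau$.

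Next, $0\le\tilde h_i(x)-h_i(x)\le\int_0^{b^*}\mathbb 1\{x>t_i(b)\}\,(r_i(b)-t_i(b))_+\,\mathrm db$. By (16),

$$\mu_i(t_i(b),\infty)\le p(b)/2\le\pi\big(\sigma_y>b,\ y_i\le t_i(b)\big).$$

It follows that

$$\mu(\tilde h-h)\le\mathbb E_\pi\sum_i\int_0^{\sigma_y}(r_i(b)-y_i)_+\,\mathrm db=\mathbb E_\pi\sum_{i\in S(y)}V_i(y_i,\sigma_y)\le\tau.$$

We now use the identity $(x-r\wedge t)_+=(x-t)_++(x\wedge t-r)_+$. Let $\mathcal B_m=\{b\in[0,b^*)\mid m(b)=m\}$, let $c_m$ be its length, and put

$$g_i(x)=\sum_mc_m(x-t_i^m)_+,\qquad\zeta_i^m(x)=\tau^2\wedge\int_{\mathcal B_m}\big(x\wedge t_i^m\wedge R_i-r_i(b)\big)_+\,\mathrm db.$$

The function $f=\tau^2\wedge(g+\sum_m\zeta^m)$ equals $\tau^2\wedge\tilde h$ on small atoms. The other atoms have mass at most $1/\tau$, so

$$\mu\big(|\lambda\wedge\tau^2-f|\big)\le5\tau+\tau+\tau=7\tau.\tag{17}$$

As $|\xi|\le\mu$, it remains to bound $\xi(f)$.

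*The size of $\zeta^m$.* By (15), $\zeta^m\le\lambda$ on all atoms. Hence $\mu(\zeta^m)\le F$.

For a second bound, suppose that $\mathcal B_m$ is nonempty and let $b_m=\min\mathcal B_m$. Compute $\mu(\zeta^m)$ as an expectation over scenarios.

- Scenarios with $\sigma_y>b_m$ contribute at most $8\cdot2^{-m}$, by (16).
- In every other scenario, $\zeta_i^m(y_i)\le U_i(y_i,\sigma_y)$ for $i\in S(y)$. These coordinates contribute at most $\tau$.
- Atoms that are not small contribute at most $\tau^2/\tau=\tau$.

Therefore

$$\mu(\zeta^m)\le F\wedge(10\cdot2^{-m})\le\sqrt{10\,F\,2^{-m}}.\tag{18}$$

*Bounding $\xi(f)$.* Write $f=g\wedge\tau^2+\sum_mf^m$, where

$$f^m=\zeta^m\wedge(\tau^2-g-\zeta^1-\dots-\zeta^{m-1})_+.$$

The level sets of $g$ are pooled. By (6), Cauchy–Schwarz and (17),

$$\xi(g\wedge\tau^2)\le\gamma\int_0^{\tau^2}\sqrt{\mu(g>u)}\,\mathrm du\le\tau\sqrt{\mu(f)}\le2\tau.$$

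Each $f_i^m$ is the minimum of a nondecreasing and a nonincreasing function. Thus $\{f_i^m>v\}$ is an interval, contained in $\{\zeta_i^m>v\}$. If the latter set is nonempty, it contains $[t_i^m,\infty)$ and so has mass at least $2^{-1-m}$. By (6) and (18),

$$\xi(f^m)\le\gamma\sum_i\int_0^\infty\sqrt{\mu_i(\zeta_i^m>v)}\,\mathrm dv\le\gamma\,2^{(m+1)/2}\mu(\zeta^m)\le\gamma\sqrt{20F}.$$

Summing over $m$ completes the proof. ∎

## 5 Stability of Fréchet bounds

Propositions 1 and 2 require $\nu\le2\mu$, whereas close tuples may have disjoint supports. We therefore move from $P$ to $Q$ along the mixtures $\mu^\theta=(1-\theta)P+\theta Q$, doubling $\theta$ at each step. The first step needs a separate argument.

**Lemma 5** (First step). *If $P$ and $Q$ are finitely supported and close, and $\theta=\tau^3$, then $F(\ell,\mu^\theta)\le F(\ell,P)+40\tau$ for all $\ell\in\mathcal L$.*

*Proof.* Take prices $\lambda$ for $P$ from Lemma 2, and write $t_i=t_i^M$. By (2), $\lambda_i(t_i)\le2P_i(\lambda_i)/\tau$.

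Let $X$ have marginals $\mu^\theta$. On an extended probability space, *mark* coordinates so that $\Pr(X_i\in\cdot\,,\ i\text{ marked})=\theta Q_i$. Put $Y_i=t_i$ if $i$ is marked, and $Y_i=X_i$ otherwise. Let $Z_1,\dots,Z_d$ be independent of each other and of everything else. Each $Z_i$ is drawn from $P_i$ with probability $\tau$ and equals $-\infty$ otherwise.

Put $X_i'=\max(Y_i,Z_i)$, and let $S$ and $S'$ be the sums of $X$ and $X'$. By (4),

$$\mathbb E\,\ell(S')\le\lambda_0+(1+2\tau^2+\tau)P(\lambda)\le F(\ell,P)+2\tau.$$

It suffices to show that $\Pr(S'<S)\le37\tau$. We have $S'-S\ge G-L$, where

$$G=\sum_{i:\,X_i\le t_i}(Z_i-t_i)_+,\qquad L=\sum_{i\text{ marked}}(X_i-t_i)_+.$$

If $\sum_iQ_i(t_i,\infty)\le\tau^{-2}$, then $\Pr(L>0)\le\tau$ and we are done. Otherwise, by continuity, there is $h>0$ such that $\psi_i(x)=1\wedge\big((x-t_i)_+/h\big)$ satisfies $Q(\psi)=\tau^{-2}$. Markov's inequality gives $\Pr(L\ge h)\le\theta Q(\psi)=\tau$.

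The sets $\{\psi\ge v\}$, $v\in(0,1]$, are pooled. Closeness and Minkowski's inequality give

$$\sqrt{P(\psi)}\ge\sqrt{Q(\psi)}-\sqrt\tau\ge\frac1{2\tau}.$$

Since $\Pr(X_i>t_i)\le2\tau$, Markov's inequality shows that $\sum_{i:\,X_i\le t_i}P_i(\psi_i)\ge P(\psi)/2$ except with probability $4\tau$.

Condition on such an $X$. Then $\sum_{i:\,X_i\le t_i}\psi_i(Z_i)$ is a sum of independent variables in $[0,1]$ with mean at least $1/(8\tau)\ge2$. By Chebyshev's inequality, it is below one with probability at most $32\tau$. If it is at least one, then $G\ge h$. The three exceptional probabilities add up to $37\tau$. ∎

*Proof of Theorem 2.* Every $\mu^\theta$ is calibrated. For $\theta\le1/2$ we have $\mu^{2\theta}\le2\mu^\theta$, and both $P$ and $Q$ are at most $\mu^\theta/\theta$. For a $k$-simple set $A$, closeness gives

$$|\mu^{2\theta}(A)-\mu^\theta(A)|=\theta\,\big|\sqrt{Q(A)}-\sqrt{P(A)}\big|\,\big(\sqrt{Q(A)}+\sqrt{P(A)}\big)\le2\sqrt{\theta\tau}\,\sqrt{k\,\mu^\theta(A)}.$$

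So (6) holds with $\gamma=2\sqrt{\theta\tau}\le1$. By (7) and Propositions 1 and 2,

$$F(\ell,\mu^{2\theta})\le F(\ell,\mu^\theta)+C\sqrt{\theta\tau}\,M^{3/2}\sqrt{F(\ell,\mu^\theta)}+CM\tau.$$

Let $F^*$ be the maximum of $F(\ell,\mu^\theta)$ over $\theta\in\{\tau^3,2\tau^3,4\tau^3,\dots,1\}$. There are $3M$ doubling steps, and the values $\sqrt\theta$ have a bounded sum. Together with Lemma 5, this gives

$$F^*\le F(\ell,P)+CM^{3/2}\sqrt\tau\,\sqrt{F^*}+CM^2\tau.$$

Hence $\sqrt{F(\ell,Q)}\le\sqrt{F^*}\le\sqrt{F(\ell,P)}+CM^{3/2}\sqrt\tau$. Exchanging $P$ and $Q$ completes the proof. ∎

*Proof of Theorem 1.* Let $C_1$ be the constant of Theorem 2. Let $M\ge4$ be the least integer with $C_1M^{3/2}2^{-M/2}\le\varepsilon$. Then $M\le C\log(1/\varepsilon)$ and $1/\tau\le CM^3/\varepsilon^2$, so $n$ meets the requirement of Lemma 1.

Choose the reference points as true quantiles, so that $P_i(t_i^m,\infty)\le2^{-m}\le P_i[t_i^m,\infty)$. On the event of Lemma 1,

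$$\hat P_i(t_i^m,\infty)\le\tfrac{25}{16}2^{-m}\qquad\text{and}\qquad\hat P_i[t_i^m,\infty)\ge\tfrac9{16}2^{-m}.$$

Thus $\hat P$ is calibrated.

Let $P'$ be finitely supported, with distribution functions uniformly within $\kappa$ of those of $P$. Then $|P'(A)-P(A)|\le2d\kappa$ for every simple set $A$. For small $\kappa$, the tuples $P'$ and $\hat P$ are therefore close, and Theorem 2 gives (1) with $P'$ in place of $P$. Let $\kappa\to0$ and apply Fact 1. ∎

## 6 Extensions

### 6.1 The VaR Fréchet problem

The worst-case VaR at risk level $\alpha$ is

$$\overline{\mathrm{VaR}}(\alpha,P)=\inf\{\beta\mid F(\mathbb 1_{\ge\beta},P)\le\alpha\}.$$

Since (1) holds for all thresholds at once, it can be inverted.

**Corollary 1.** *Under the assumptions of Theorem 1, with probability at least $1-\eta$,*

$$\overline{\mathrm{VaR}}\big((\sqrt\alpha+\varepsilon)^2,\hat P\big)\ \le\ \overline{\mathrm{VaR}}(\alpha,P)\ \le\ \overline{\mathrm{VaR}}\big((\sqrt\alpha-\varepsilon)^2,\hat P\big)\qquad\forall\alpha\in(\varepsilon^2,1).$$

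*Proof.* On the event (1), $F(\mathbb 1_{\ge\beta},\hat P)\le(\sqrt\alpha-\varepsilon)^2$ implies $F(\mathbb 1_{\ge\beta},P)\le\alpha$. This in turn implies $F(\mathbb 1_{\ge\beta},\hat P)\le(\sqrt\alpha+\varepsilon)^2$. ∎

A fixed relative error in the risk level thus costs order $\alpha^{-1}\log d$ observations per risk, up to powers of $\log(1/\alpha)$. This holds even for marginals with infinite mean.

### 6.2 Computing the empirical bound

The estimator $F(\ell,\hat P)$ is a linear program with up to $n^d$ variables, and the data do not lie on a grid. It can nevertheless be approximated efficiently by known techniques.

Altschuler and Boix-Adserà (2023, Theorem 1.2) show that a multimarginal transport problem with cost in $[0,1]$ can be solved to additive accuracy $\varepsilon$ in time polynomial in $n$, $d$ and $1/\varepsilon$, provided that its dual feasibility oracle can. Here the oracle must maximize $\ell(\sum_ix_i)-\sum_i\lambda_i(x_i)$ over the atoms, for arbitrary given prices.

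Shift each $\lambda_i$ to have minimum zero, and discard atoms with price above one, which are never optimal. Following Ibarra and Kim (1975), round the prices down to multiples $\bar\lambda_i(x)$ of $\varepsilon/d$. The largest sum of the first $i$ coordinates with rounded total price $c$ satisfies

$$T_i(c)=\max_x\{T_{i-1}(c-\bar\lambda_i(x))+x\},$$

where $T_0(0)=0$ and $T_0=-\infty$ elsewhere. As $\ell$ is nondecreasing, the maximum of $\ell(T_d(c))-c$ over attainable $c$ answers the oracle within $\varepsilon$.

This is an epi-addition recursion of the kind used by Van Parys et al. (2016), with the grid placed on prices rather than losses. It makes $F(\ell,\hat P)$ computable to additive accuracy $\varepsilon$ with polynomially many arithmetic operations and evaluations of $\ell$.

### 6.3 Lower bounds

Three examples with Bernoulli risks show that the sample size and the setting of Theorem 1 cannot be improved substantially. We use standard two-point and mixture arguments (Tsybakov, 2009). An estimator is any function of the data.

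**Theorem 3** (Lower bounds). *In each of the following settings, for every estimator there is an instance with Bernoulli marginals on which the stated error occurs with probability at least $1/8$.*

(a) *The samples are independent as in Theorem 1, and $\ell=\mathbb 1_{\ge d}$. The error is at least $\frac14\big(1\wedge\sqrt{\log(1+d)/n}\big)$.*

(b) *The data are $n$ independent copies of $(X_1,\dots,X_d)$, whose dependence is unknown, and $\ell=\mathbb 1_{\ge1}$. The error is at least $\frac12\big(1\wedge\frac d{2n}\big)$.*

(c) *The samples are independent as in Theorem 1, with $d=2D\ge4$ and $n\le\sqrt D/4$. The target is the worst-case expectation of $\max_{k\le D}X_{2k-1}X_{2k}$. The error is at least $1/2$.*

*Proof.* Write $p_i$ for the Bernoulli parameters.

(a) Here $F=\min_ip_i$. Put $s^2=1\wedge(\log(1+d)/n)$. Under the null hypothesis, all $p_i$ equal $1/2$. Under the $j$th alternative, $p_j$ is lowered to $(1-s)/2$, which lowers $F$ by $s/2$.

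Under the null, the $d$ likelihood ratios are independent, with mean one and variance $(1+s^2)^n-1\le d$. Their average has variance at most one. So the uniform mixture of the alternatives is within total variation distance $1/2$ of the null. Under one of the hypotheses, the error is therefore at least $s/4$ with probability at least $1/4$.

(b) Take $X_1=\dots=X_d$ with parameter $p$, so that $F=1\wedge dp$. The cases $p=0$ and $p=\frac1d\wedge\frac1{2n}$ produce data within total variation distance $np\le1/2$. Their values of $F$ differ by $1\wedge\frac d{2n}$, and we conclude as in (a).

(c) The target is $1\wedge\sum_k(p_{2k-1}\wedge p_{2k})$. Put $p=2/D$, and draw the $D$ pairs of parameters independently from one of two priors.

- Under the first prior, a pair is $(p,0)$ or $(0,p)$ with equal probability. The target is zero.
- Under the second prior, a pair is $(p,p)$ or $(0,0)$ with equal probability. The target is one with probability at least $1/2$.

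Let $B$ and $O$ be the laws of $n$ observations with parameters $p$ and $0$. For one pair, the two laws of the data differ by $\frac12(B-O)\otimes(B-O)$, so their total variation distance is at most $(np)^2$. For all pairs together it is at most $D(np)^2\le1/4$.

Consider the probability of an estimate at least $1/2$ under the first prior, and the probability of an estimate below $1/2$ with target one under the second. They add up to at least $3/4-1/2=1/4$, so one of them is at least $1/8$. ∎

Part (a) concerns Fréchet's original inequality for a conjunction of events. Up to powers of $\log(1/\varepsilon)$, that inequality is already the hardest instance of (P) to learn. Part (b) does not conflict with Theorem 1, since $nd$ joint observations can be split into $d$ independent samples of size $n$.

## 7 Conclusion

For sums of risks and bounded nondecreasing losses, Fréchet bounds can be learned from independent marginal samples whose size grows only logarithmically with the number of risks. The estimator is the Fréchet bound of the raw data and needs no bins, moments or tail model. The reason is that one risk can stand in for another in a sum. The optimal dual functions are then tied together, and the separate samples act as one pooled sample.

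We have not optimized the constant in Theorem 1, and we do not know whether its powers of $\log(1/\varepsilon)$ can be removed.
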